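\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tz}{\widetilde{z}}

\title{A short proof of the optimal pole formula for weighted uniform-in-time
approximation of the exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of G\"uttel and Shao on the approximation of
$\exp(-tx)$, for $x\geq 0$ and $t\in[t_{\min},t_{\max}]$, by rational functions
of degree $n$ with all poles at one point $-nq$. If the error at time $t$ is
weighted by $t^{\gamma n}$ with $\gamma\geq 0.1684$, then the optimal $q$ tends
to $1/(\sqrt2\,t_{\max})$. We reduce the underlying monotonicity property of
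Andersson's convergence rate to the arithmetic--geometric mean inequality,
without solving the cubic equation that defines the rate. A change of variable
and Chebyshev's growth bound then justify the passage to the limit. Apart from
textbook facts, the argument uses only Andersson's limit formula for fixed $q$,
of which we also include a short derivation.
\end{abstract}

\section{Introduction}

Many simulations require the solution $\exp(-tA)\bm{b}$ of a linear evolution
problem, with $A$ symmetric positive semidefinite, at a large number of times in
an interval $T=[t_{\min},t_{\max}]$. One way to obtain it is to replace
$\exp(-tx)$ by rational functions $r_{t,n}(x)$ of degree $n$ whose poles all lie
at a point $\sigma<0$ that does not depend on $t$. A single factorization of
$A-\sigma I$ then serves the whole interval. By the spectral theorem, the error
at time $t$ is at most $\|\bm{b}\|_2\sup_{x\geq0}|r_{t,n}(x)-\exp(-tx)|$, so the
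choice of $\sigma$ is a scalar approximation problem.

For the single time $t=1$, geometric convergence with $\sigma=-n$ was proved by
Saff, Sch\"onhage and Varga~\cite{SSV}. Andersson~\cite{And} found the exact rate
$\tH(q)$ for $\sigma=-nq$ and showed that it is smallest at $q=1/\sqrt2$.
G\"uttel and Shao treated time intervals in~\cite{GS1}, where $q$ is computed
numerically. In~\cite{GS2} they weighted the error by $w(t)^n$ with
$w(t)=t^\gamma$. Their main result on this problem, \cite[Theorem~2.2]{GS2},
states that for $\gamma\geq0.1684$ the function $z^\gamma\tH(z)$ is increasing
and the optimal pole satisfies
\begin{equation}\label{pole}
\sigma\sim\frac{-n}{\sqrt2\,t_{\max}}\qquad(n\to\infty).
\end{equation}

The proof in~\cite{GS2} starts from Andersson's limit and
from~\cite[Theorem~2.3]{GS1}. The latter uses Cardano's formula and separate
closed forms for $\tH$ in two parameter ranges to determine where $\tH$ increases
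and decreases. One of these closed forms is then differentiated through an
implicit parameter, and the result is differentiated once more to find its
minimum. Finally, the limit in $n$ is moved inside the maximum over $t$ and the
minimization over $q$, for which no argument is given.

In section~\ref{sec:weight} we prove the same theorem without any of these
formulas. One algebraic relation between $z$ and the logarithmic derivative of
$\tH$ gives the shape of $\tH$, its minimizer and the constant $0.1684$
(Lemma~\ref{lem:slope}). This replaces both~\cite[Theorem~2.3]{GS1} and the
calculation in~\cite{GS2}. We also supply the missing argument for the
interchange of limits (Lemma~\ref{lem:unif}). It rests on the observation that
the best error, multiplied by $e^{-nq}$, is monotone in $q$ for every degree $n$.

The closest related work is by Xue and Zhang~\cite{XZ1,XZ2}, who obtain sharp
error asymptotics for a single time. Our starting point, the
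identity~\eqref{envelope}, appears for $z<3\sqrt3/2$
in~\cite[Proposition~4.6]{XZ1}, and the splitting~\eqref{split} of the cubic
appears in~\cite[Lemma~3.2]{XZ1}. For a single time and $q$ in a compact
subinterval of $(0,3\sqrt3/2)$, convergence of the minimizers is contained
in~\cite[Corollary~4.8]{XZ2}. As recalled in~\cite{XZ1}, Andersson also allows
$q$ to vary with $n$. The point of Lemma~\ref{lem:unif} is therefore its
elementary proof, which needs the limit only for fixed $q$.

Section~\ref{sec:limit} derives that limit, so that no part of the work is left
in a citation. A reader who accepts Andersson's result, as is done
in~\cite{GS1,GS2}, can skip it. Section~\ref{sec:concl} contains our conclusions.

\section{Concentrated real poles with a weight function}\label{sec:weight}

Throughout, $0\leq t_{\min}\leq t_{\max}$ and $t_{\max}>0$. Write $\mathcal P_n$
for the real polynomials of degree at most $n$. The quantity to be minimized over
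$q>0$ is
\[
E^w_{n,T}(q)=\max_{t\in T}\;t^{\gamma n}\inf_{p\in\mathcal P_n}\sup_{x\geq0}
\left|\frac{p(x)}{(x+nq)^n}-e^{-tx}\right|.
\]
We move the pole to $-1$ by rescaling $x$. With
$V_n=\{p(x)/(1+x)^n:p\in\mathcal P_n\}$ and
\[
\rho_n(z)=\inf_{r\in V_n}\sup_{x\geq0}\left|r(x)-e^{-nzx}\right|\qquad(z>0),
\]
this gives
\begin{equation}\label{E}
E^w_{n,T}(q)=\max_{t\in T}\;t^{\gamma n}\rho_n(qt),
\end{equation}
where a term with $t=0$ is zero. The function $\rho_n$ is continuous, being the
distance to a fixed subspace from a function that depends continuously on $z$ in
the supremum norm. Taking $r=0$ shows that $\rho_n\leq1$. Hence $E^w_{n,T}$ is
continuous as well.

For $z>0$, let $\tz$ be the root of
\begin{equation}\label{cubic}
z(\zeta^3-\zeta)+1=0
\end{equation}
in $\Im\zeta\geq0$ with the smallest positive real part, and define
\[
\tH(z)=\exp\Re\,\Phi(z,\tz),\qquad
\Phi(z,\zeta)=\log\frac{\zeta-1}{\zeta+1}+z\zeta^2 .
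\]
Put $z_c=3\sqrt3/2$ and $z_*=1/\sqrt2$. On $\zeta>0$, the function
$\zeta-\zeta^3$ has the maximum $1/z_c$ at $1/\sqrt3$. Thus
$\tz\in(0,1/\sqrt3\,]$ for $z\geq z_c$, and $\tz$ is nonreal for $z<z_c$. It
depends continuously on $z$. For $z\neq z_c$ it is a simple root, and hence a
smooth function of $z$.

\begin{theorem}[Andersson~\cite{And}]\label{thm:and}
For each fixed $z>0$ we have $\rho_n(z)^{1/n}\to\tH(z)$ as $n\to\infty$.
\end{theorem}

\subsection{The slope of the rate function}

The following lemma contains everything that we need to know about $\tH$.

\begin{lemma}\label{lem:slope}
The function $\tH$ is strictly decreasing on $(0,z_*]$ and strictly increasing on
$[z_*,\infty)$, with $\tH(0+)=1$. Moreover, $z\tH'(z)/\tH(z)>-0.1684$ for all
$z\neq z_c$.
\end{lemma}

\begin{proof}
Since $\partial_\zeta\Phi=2/(\zeta^2-1)+2z\zeta$, equation~\eqref{cubic} says
that $\partial_\zeta\Phi(z,\tz)=0$. The chain rule therefore gives
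\begin{equation}\label{envelope}
\tH'(z)/\tH(z)=\Re(\tz^{\,2})=:-v\qquad(z\neq z_c).
\end{equation}
For $z>z_c$ the root is real, so $v<0$. For $z<z_c$, write $\tz=a+ib$ with
$a,b>0$. The imaginary and real parts of~\eqref{cubic} give
\begin{equation}\label{split}
b^2=3a^2-1,\qquad 1/z=2a(4a^2-1).
\end{equation}
Hence $v=2a^2-1>-1/3$ and
\begin{equation}\label{key}
z^{-2}=2(v+1)(2v+1)^2 .
\end{equation}
The right-hand side increases with $v$ and equals $2$ at $v=0$. So $v$ has the
sign of $z_*-z$, which proves the monotonicity statements. If $v>0$, we
divide~\eqref{key} by $v^2$ and apply the arithmetic--geometric mean inequality
to each bracket:
\begin{equation}\label{amgm}
\frac1{(zv)^2}=16+\Bigl(6v+\frac{10}{v}\Bigr)+\Bigl(v+v+\frac2{v^2}\Bigr)
\geq16+2\sqrt{60}+3\sqrt[3]{2}>35.27 .
\end{equation}
As $0.1684^{-2}<35.263$, we obtain $zv<0.1684$. Finally, as $z\to0$ we have
$a,v\to\infty$ by~\eqref{split} and $zv\to0$ by~\eqref{amgm}, so that
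$\tH(z)\to1$.
\end{proof}

\subsection{Uniform convergence}

To pass from $\tH$ to the minimizers at finite degree, we need the following
strengthening of Theorem~\ref{thm:and}.

\begin{lemma}\label{lem:unif}
We have $\rho_n(z)^{1/n}\to\tH(z)$ uniformly on $(0,\infty)$, and
$\tH(z)\to1$ as $z\to\infty$.
\end{lemma}

\begin{proof}
For $c\geq1$, the operation $f(x)\mapsto e^{nz(c-1)}f(cx+c-1)$ maps $V_n$ into
itself and maps $e^{-nzx}$ to $e^{-nczx}$. It increases the supremum norm on
$x\geq0$ by a factor of at most $e^{nz(c-1)}$. Therefore
$\rho_n(cz)\leq e^{nz(c-1)}\rho_n(z)$, that is,
\begin{equation}\label{mono}
e^{-z}\rho_n(z)^{1/n}\ \text{ is nonincreasing in } z.
\end{equation}
Give these functions, and their limit $e^{-z}\tH(z)$, the value $1$ at $z=0$.
They remain monotone, and the limit remains continuous. Monotone functions that
converge pointwise to a continuous function on a compact interval converge
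uniformly~\cite{PS}. This settles every interval $(0,R]$.

For large $z$ we use Chebyshev's bound~\cite{Riv}: if $p\in\mathcal P_n$ and
$\kappa>1$, then
$|p(\frac12(\kappa+\kappa^{-1}))|\leq\kappa^n\max_{[-1,1]}|p|$. Fix $\kappa>1$ and
define $\delta>0$ by $1+2\delta=\frac12(\kappa+\kappa^{-1})$. Any $r\in V_n$ is a
polynomial of degree at most $n$ in the variable $2(1+\delta)/(1+x)-1$, which
covers $(-1,1]$ for $x\geq\delta$ and equals $1+2\delta$ at $x=0$. If $r$
approximates $e^{-nzx}$ with error $\varepsilon$, and
$z\geq R:=\delta^{-1}\log(2\kappa)$, then
\[
1-\varepsilon\leq r(0)\leq\kappa^n\bigl(\varepsilon+e^{-nz\delta}\bigr)
\leq\kappa^n\varepsilon+\tfrac12 .
\]
Thus $\kappa^{-n}/4\leq\rho_n(z)\leq1$, and hence $\kappa^{-1}\leq\tH(z)\leq1$,
for all $z\geq R$. It follows that
$\limsup_n\sup_{z>0}|\rho_n(z)^{1/n}-\tH(z)|\leq1-\kappa^{-1}$. Letting
$\kappa\to1$ proves both claims.
\end{proof}

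\subsection{The optimal pole}

We can now prove the theorem of G\"uttel and Shao~\cite[Theorem~2.2]{GS2}.

\begin{theorem}\label{thm:main}
Let $\gamma\geq0.1684$ and $T=[t_{\min},t_{\max}]$ with
$0\leq t_{\min}\leq t_{\max}$ and $t_{\max}>0$. Then $F(z)=z^\gamma\tH(z)$ is
strictly increasing for $z>0$. For all sufficiently large $n$, the function
$E^w_{n,T}$ attains its minimum over $q>0$, and any choice of minimizers $q_n$
satisfies
\[
\lim_{n\to\infty}q_n=\frac1{\sqrt2\,t_{\max}} .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slope}, $zF'/F=\gamma+z\tH'/\tH>0$ for $z\neq z_c$. Since $F$
is continuous, it is strictly increasing.

Replacing $(t,q)$ by $(t/t_{\max},\,qt_{\max})$ changes~\eqref{E} only by a
constant factor, so we may assume that $t_{\max}=1$. By Lemma~\ref{lem:unif},
uniformly for $q>0$,
\begin{equation}\label{G}
E^w_{n,T}(q)^{1/n}\longrightarrow G(q):=\max_{t\in T}t^\gamma\tH(qt)
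=q^{-\gamma}\max_{t\in T}F(qt).
\end{equation}
As $F$ is increasing, the maximum is attained at $t=1$ and $G=\tH$. For any
$\eta\in(0,z_*)$, Lemma~\ref{lem:slope} gives
$\inf_{|q-z_*|\geq\eta}G(q)>G(z_*)$. By uniform convergence, the same inequality
holds for $E^w_{n,T}$ once $n$ is large. This continuous function then attains
its minimum, and does so only within distance $\eta$ of $z_*$.
\end{proof}

We add two remarks, neither of which is needed above. First, the middle
expression in~\eqref{amgm} is smallest at $v=(1+\sqrt{17})/4$, where it equals
$(71+17\sqrt{17})/4$. So $F$ is increasing exactly when
$\gamma\geq2(71+17\sqrt{17})^{-1/2}=0.16837\ldots$, which is the constant rounded
in~\cite{GS2}, and Theorem~\ref{thm:main} holds in this range.

Second, the limit~\eqref{G} is valid for every $\gamma>0$. We have
$\tH\leq G<1$, so the continuous function $G$ tends to $1$ at both ends of
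$(0,\infty)$ and has a minimizer. Each function $q\mapsto t^\gamma\tH(qt)$ with
$t>0$ first strictly decreases and then strictly increases. Hence
$G(q)<\max\{G(q'),G(q'')\}$ whenever $q'<q<q''$, and the minimizer is unique. The
last step of the proof then shows that $q_n$ converges to it, which is the
general formula of~\cite[Theorem~2.1]{GS2}.

\section{A short derivation of Andersson's limit}\label{sec:limit}

This section proves Theorem~\ref{thm:and}. The method is not new. The contour is
that of~\cite[Lemma~3.3]{XZ1}, and neighboring coefficients are used to prevent
cancellation in~\cite{XZ1,XZ2}. The argument is brief because we need only $n$th
roots at a fixed $z$.

\begin{proof}[Proof of Theorem~\ref{thm:and}]
Fix $z>0$ and write $\tz=a+ib$, $B(\zeta)=(\zeta-1)/(\zeta+1)$ and
$\Psi(\zeta)=B(\zeta)e^{z\zeta^2}$. Substitute $x=y^2$ and $y=\cot(\theta/2)$, so
that $e^{i\theta}=B(iy)$ and $\cos\theta=(x-1)/(x+1)$. Then $V_n$ becomes the
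space of cosine polynomials of degree at most $n$. The function $e^{-nzx}$
becomes a continuous, even, periodic function of $\theta$, and its Fourier
coefficients $c_k=c_{-k}$ satisfy
\begin{equation}\label{sandwich}
\sup_{k>n}|c_k|\leq\rho_n(z)\leq2\sum_{k>n}|c_k| .
\end{equation}
For $j\geq0$ and $\zeta=iy$ we have
\begin{equation}\label{coef}
c_{n+1+j}=\frac1\pi\int_{\mathbb R}
\frac{e^{nz\zeta^2}B^{n+1+j}}{1-\zeta^2}\,dy
=-\frac1\pi\int_{\mathbb R}\frac{\Psi^nB^j}{(\zeta+1)^2}\,dy .
\end{equation}
The last integrand is analytic for $\Re\zeta\geq0$ and has Gaussian decay in
vertical strips. By Cauchy's theorem we may take $\zeta=a+iy$ instead.

On this line, with $u=y^2$,
\[
\frac{d}{du}\log|\Psi|=\frac{2a}{((a-1)^2+u)((a+1)^2+u)}-z,
\]
and the right-hand side has a negative derivative in $u$. If $b>0$, it vanishes
at $u=b^2$, because $\Psi'(\tz)=0$. If $b=0$, then $z=1/(a-a^3)$, and its value
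at $u=0$ is $(3a^2-1)/(a(1-a^2)^2)\leq0$, with equality only for $z=z_c$. In both
cases the maximum of $|\Psi|$ on the line is $\tH(z)$, attained only at
$y=\pm b$. For $z\neq z_c$, the second derivative of $\log|\Psi|$ in $y$ is
negative there.

For the upper bound, note that
$|\zeta+1|^2(1-|B|)\geq\frac12|\zeta+1|^2(1-|B|^2)=2a$ on the line.
Summing~\eqref{coef} over $j$ gives
\[
\rho_n(z)\leq\frac1{\pi a}\int_{\mathbb R}|\Psi|^n\,dy
\leq\frac{\tH(z)^{n-1}}{\pi a}\int_{\mathbb R}|\Psi|\,dy ,
\]
and so $\limsup_n\rho_n(z)^{1/n}\leq\tH(z)$.

For the lower bound, let $z\neq z_c$ and consider
$I_n=\int_{\mathbb R}\Psi^ng\,dy$, where
\[
g(\zeta)=\frac{B(\zeta)-B(a-ib)}{(\zeta+1)^2}\quad\text{if }b>0,\qquad
g(\zeta)=\frac1{(\zeta+1)^2}\quad\text{if }b=0 .
\]
Since $|B(a-ib)|<1$, equations~\eqref{sandwich} and~\eqref{coef} give
$|I_n|\leq2\pi\rho_n(z)$. At each maximum point $\zeta_0=a\pm ib$ we have
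$\partial_\zeta\Phi=0$ and $\Re\,\partial_\zeta^2\Phi>0$. By Laplace's method
(substitute $y=\pm b+s/\sqrt n$ and use dominated convergence), a small fixed
neighborhood of $\zeta_0$ contributes
\[
n^{-1/2}\,\Psi(\zeta_0)^n\Bigl(g(\zeta_0)
\sqrt{2\pi/\partial_\zeta^2\Phi(z,\zeta_0)}+o(1)\Bigr)
\]
to $I_n$. The rest of the line contributes exponentially less than $\tH(z)^n$.
Now $g(\tz)\neq0$, while $g$ vanishes at the second maximum point if there is
one. Hence $|I_n|^{1/n}\to\tH(z)$, which proves the theorem for $z\neq z_c$.

Finally, the proof of~\eqref{mono} did not use Theorem~\ref{thm:and}. It gives
$\liminf_n\rho_n(z_c)^{1/n}\geq e^{z_c-z}\tH(z)$ for every $z>z_c$, and we let
$z\to z_c$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have reproved the pole formula~\eqref{pole} for the weights $w(t)=t^\gamma$
with $\gamma\geq0.1684$. All required properties of the rate function follow from
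the relation~\eqref{key}. The convergence of the minimizers follows from the
monotonicity~\eqref{mono} and Chebyshev's bound. The result is asymptotic, and
our argument gives no rate for the convergence of $q_n$. It does not address the
approximants with distinct real poles that are also studied in~\cite{GS2}.

\end{document}
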